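# A SHARP CONDITION ON THE DISTANCE FROM THE RANGE FOR SOLVING SPLIT VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for split variational inequality problems evaluate one cost operator outside the range of the linear operator. We determine how far outside a method must be allowed to go. Suppose that the $n$th evaluation has to lie within a prescribed distance $h_n$ of the range. If $\sum_n\sup_{k\ge n}h_k=\infty$, we construct a deterministic method that converges strongly for Lipschitz quasimonotone problems with a Minty solution and a demiclosed quasinonexpansive fixed point constraint. If the series converges, then no method, deterministic or randomized, converges weakly with probability one on all solvable monotone Lipschitz problems in $\ell_2$. For nonincreasing $\{h_n\}$ we also find the optimal worst-case residual after $N$ evaluations, up to an absolute constant.

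*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 68Q17.

*Keywords:* Split variational inequality problem, quasimonotone operator, extragradient method, strong convergence, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B:H\to H$. The variational inequality problem asks for a point of

$$VI(B,C)=\{x\in C:\langle Bx,z-x\rangle\ge0\ \ \forall z\in C\}.$$

For monotone Lipschitz $B$, the projected gradient iteration may fail. Korpelevich [7] obtained convergence by evaluating $B$ a second time, at a trial point. Malitsky [8] showed that one evaluation per step, at $2x_n-x_{n-1}$, is also enough.

Censor, Gibali and Reich [3] introduced the split problem, in which two such inequalities are linked by a bounded linear operator $T:H_1\to H_2$. With the fixed point constraint considered by Peter et al. [13], it reads:

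$$\text{Find } x\in\Omega:=\{x\in VI(B,C)\cap \operatorname{Fix}(S):\ Tx\in VI(A,Q)\}. \tag{1.1}$$

For $S=I$, the direct method of [3] is

$$x_{n+1}=P_C(I-\lambda B)\big(x_n+\gamma T^*(P_Q(I-\lambda A)-I)Tx_n\big), \tag{1.2}$$

and its analysis assumes that $A$ and $B$ are inverse strongly monotone. Tian and Jiang [16] allowed $B$ to be monotone and Lipschitz, but kept the assumption on $A$. Pseudomonotone problems were treated in [10, 12]. For quasimonotone operators, Peter et al. [13] proposed a method whose step in $H_2$ is

$$\begin{cases}y_n=P_Q(Tw_n-\lambda_nATw_n),\\ z_n=P_{\Phi_n}(Tw_n-\eta\lambda_nAy_n),\end{cases} \tag{1.3}$$

where $w_n$ is an inertial point and $\Phi_n$ is a half-space.

**Remark 1.1.** Three observations lead to our question.

1. Method (1.2) evaluates $A$ only on $\operatorname{ran}T$, that is, at outputs which some input produces. The trial point $y_n$ in (1.3) generally leaves $\operatorname{ran}T$. One may hope to avoid this by reflection as in [8], or at least to make the distance decrease quickly.
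2. The lower bounds in [5, 9, 11, 18] count evaluations. They do not measure the distance of the evaluations from a subspace.
3. For $Tx=(x,0)$ and $A(x,y)=(K^*y,b-Kx)$, evaluations on the range give products with $K$ but none with $K^*$. The limits of such transpose-free computation are studied in [6], the closest earlier work we know. Affine examples cannot detect the size of a positive distance, since an affine map can be evaluated at $q$ from its values at $0$ and at a small multiple of $q$.

We therefore require the $n$th evaluation of $A$ to lie within a prescribed distance $h_n$ of $\operatorname{ran}T$, and we put $\bar h_n=\sup_{k\ge n}h_k$. The dividing line turns out to be

$$\sum_{n=1}^\infty\bar h_n=\infty. \tag{1.4}$$

Our results are the following.

1. If (1.4) holds, a deterministic method converges strongly to a solution of (1.1). Here $A,B$ are quasimonotone with known Lipschitz bounds, $S$ is quasinonexpansive with $I-S$ demiclosed at zero, and a Minty solution exists. For pseudomonotone operators the limit is the minimum-norm solution (Theorem 4.4).
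2. If (1.4) fails, every method fails to converge weakly to a solution, with probability at least $1/3$, on some solvable problem in $\ell_2$. In that problem $A$ is monotone, Lipschitz and sequentially weakly continuous, $B=0$ and $S=I$ (Theorem 5.5).
3. Let $\{h_n\}$ be nonincreasing. Under the assumptions in item 1, with $\|T\|$ and the Lipschitz constants at most $1$ and a Minty solution of norm at most $R$, the optimal worst-case residual after $N$ evaluations is, up to an absolute constant, the positive root of
$$\epsilon\Big(\epsilon+\sum_{n\le N}\min\{\epsilon,h_n\}\Big)=R^2.$$
Randomization does not improve it (Theorems 4.5 and 5.4).

Condition (1.4) measures neither the number of evaluations outside the range nor their total distance. It holds if $h_n=1/n$ at the powers of two and $h_n=0$ elsewhere. It fails for $h_n=1/(n\log^2(n+1))$, although every evaluation may then leave the range.

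Section 2 contains definitions and lemmas. The method is stated in Section 3 and analysed in Section 4. Section 5 constructs the examples and proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. For a nonempty closed convex set $D$, the metric projection $P_D$ is characterized by $x-P_Dx\in N_D(P_Dx)$, where

$$N_D(z)=\{\nu:\langle\nu,\xi-z\rangle\le0\ \ \forall\xi\in D\}.$$

In particular,

$$\|\xi-P_D0\|^2\le\|\xi\|^2-\|P_D0\|^2\qquad(\xi\in D). \tag{2.1}$$

**Definition 2.1.** An operator $A:H\to H$ is

(a) *monotone* if $\langle Av-Au,v-u\rangle\ge0$ for all $u,v$;

(b) *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;

(c) *quasimonotone* if $\langle Au,v-u\rangle>0$ implies $\langle Av,v-u\rangle\ge0$.

A mapping $S$ is *quasinonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

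The set $\Omega_M$ of *Minty solutions* of (1.1) consists of the points $p\in C\cap\operatorname{Fix}(S)$ with $Tp\in Q$ such that

$$\langle Bx,x-p\rangle\ge0\quad(x\in C),\qquad \langle Ay,y-Tp\rangle\ge0\quad(y\in Q). \tag{2.2}$$

For continuous operators $\Omega_M\subset\Omega$, as one sees by approaching $p$ and $Tp$ along segments. Equality holds if the operators are also pseudomonotone.

Put $\Gamma u=u-P_Q(u-Au)$. If $A$ is $1$-Lipschitz, then $\Gamma$ is $3$-Lipschitz. The characterization of $P_Q$ gives

$$\langle Au,\Gamma u\rangle\ge\|\Gamma u\|^2,\qquad \|Au\|\ge\|\Gamma u\|\qquad(u\in Q). \tag{2.3}$$

We measure accuracy by

$$\operatorname{res}(x)=\max\big\{\|\Gamma Tx\|,\ \|x-P_C(x-\tfrac12Bx)\|,\ \|x-Sx\|\big\},$$

which vanishes exactly on $\Omega$.

**Definition 2.2.** Let $h=\{h_n\}\subset[0,\infty]$. An *$h$-confined method* knows all the data except $A$. For $n=1,2,\dots$ it chooses, from the answers received so far, a query $q_n\in H_2$ with

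$$\operatorname{dist}(q_n,\operatorname{ran}T)\le h_n.$$

It then receives $Aq_n$ and reports a point $\hat x_n\in H_1$. Its rules are arbitrary and are defined for every list of answers. In a *randomized* method the rules also depend on a random seed and are jointly measurable. Deterministic methods are covered by taking a one-point probability space.

For $R>0$, define $\Psi_N$ and $\epsilon_N>0$ by

$$\Psi_N(\epsilon)=\epsilon\Big(\epsilon+\sum_{n=1}^N\min\{\epsilon,\bar h_n\}\Big),\qquad \Psi_N(\epsilon_N)=R^2. \tag{2.4}$$

The function $\Psi_N$ is continuous and strictly increasing, and $\Psi_N(c\epsilon)\le c\Psi_N(\epsilon)$ for $0<c\le1$.

The first lemma is a finite-difference form of the known fact that the derivative of a quasimonotone map at $u$, where $Au\neq0$, is positive semidefinite on $(Au)^\perp$; see [4].

**Lemma 2.3.** *Let $A:H\to H$ be quasimonotone and $1$-Lipschitz, and let $Au\ne0$. Then, for every $v$,*

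$$\langle Av-Au,v-u\rangle\ge-\frac{2\|v-u\|}{\|Au\|}\,|\langle Au,v-u\rangle|.$$

*Proof.* Let $v'$ be the projection of $v$ onto $u+(Au)^\perp$. Apply quasimonotonicity to $u$ and $v'+tAu$, and let $t\downarrow0$. This gives $\langle Av'-Au,v'-u\rangle\ge0$. Hence

$$\langle Av-Au,v-u\rangle\ge\langle Av-Au,v-v'\rangle+\langle Av-Av',v'-u\rangle\ge-2\|v-u\|\,\|v-v'\|.$$

Finally, $\|v-v'\|=|\langle Au,v-u\rangle|/\|Au\|$. □

**Lemma 2.4.** *If (1.4) holds, there are integers $0=n_0<n_1<\cdots$ with $m_j:=n_j-n_{j-1}\ge3$ and*

$$\sum_{j=1}^\infty\min\{1,m_jh_{n_j}\}=\infty. \tag{2.5}$$

*Proof.* Replacing $h_n$ by $\min\{h_n,1\}$ preserves (1.4), so we may assume $h_n\le1$. Choose $n_j\ge n_{j-1}+3$ with $h_{n_j}\ge\frac12\bar h_{n_{j-1}+3}$. Since $\bar h$ is nonincreasing,

$$m_jh_{n_j}\ge\frac12\sum_{n=n_{j-1}+3}^{n_j+2}\bar h_n.$$

Thus $\sum_jm_jh_{n_j}=\infty$, which implies (2.5). □

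**Lemma 2.5.** ([14]) *If $\Theta(x,w)$ is continuously differentiable on $\mathbb R^N\times\mathbb R$, convex in $x$ and concave in $w$, then $(\nabla_x\Theta,-\partial_w\Theta)$ is monotone.*

## 3. Proposed algorithm

**Assumption 3.1.**

**Condition A:**

1. $C\subset H_1$ and $Q\subset H_2$ are closed and convex, and $T:H_1\to H_2$ is linear with $\|T\|\le1$.
2. $A:H_2\to H_2$ and $B:H_1\to H_1$ are quasimonotone and $1$-Lipschitz.
3. $S:H_1\to H_1$ is quasinonexpansive, and $I-S$ is demiclosed at zero.
4. $\Omega_M\ne\emptyset$.

**Condition B:** Radii $h_n\in[0,\infty]$ and integers $0=n_0<n_1<\cdots$ with $m_j=n_j-n_{j-1}\ge3$ are given.

The constants $1$ are a normalization. Given bounds on $\|T\|$ and on the Lipschitz constants, it is reached by rescaling $A$, $B$ and the inner product of $H_1$.

Inequality (2.2) is also used in [13], in passing from (4.2) to (4.3) there. We assume it explicitly because it does not follow from quasimonotonicity and solvability, as $Ay=|y|$ on $Q=\mathbb R$ shows.

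**Algorithm 3.2.** **Initialization:** Put $K_1=C\cap T^{-1}(Q)$, $F=T^*AT$ and $\mu_k=32/(k+32)$. For $j=1,2,\dots$ perform the following stage.

**Step 1:** Compute

$$x_j=P_{K_j}0,\qquad r_j=\|\Gamma Tx_j\|,\qquad t_j=\min\Big\{h_{n_j},\frac{r_j}{m_j}\Big\},\qquad \rho_j=\frac{\sqrt{m_jr_jt_j}}{32}.$$

If $t_j=0$, put $y_j=Tx_j$ and go to Step 4.

**Step 2:** Put

$$D_j=\{\xi\in K_j:\|\xi-x_j\|\le\rho_j\},\qquad F_kz=Fz+\mu_k(z-x_j),\qquad \kappa=\Big\lfloor\frac{m_j-3}2\Big\rfloor.$$

Start from $z_0=P_{D_j}(x_j-Fx_j)$ and $\nu_0=x_j-Fx_j-z_0$. For $0\le k<\kappa$, compute

$$\begin{cases}w_k=z_k-\frac14(F_kz_k+\nu_k),\\ z_{k+1}=P_{D_j}(z_k-\frac14F_kw_k),\\ \nu_{k+1}=4(z_k-z_{k+1})-F_kw_k.\end{cases} \tag{3.1}$$

**Step 3:** Put $u_j=Tz_\kappa$ and

$$y_j=u_j-t_j\frac{\Gamma u_j}{\|\Gamma u_j\|}.$$

**Step 4:** Put $v_j=P_C(x_j-\frac12Bx_j)$. Let $K_{j+1}$ consist of the points $\xi\in K_j$ with

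$$\langle Ay_j,T\xi-y_j\rangle\le0,\qquad \langle Bv_j,\xi-v_j\rangle\le0,\qquad \|\xi-Sx_j\|\le\|\xi-x_j\|. \tag{3.2}$$

**Remark 3.3.** The outer loop is a shrinking projection method [15] with Minty cuts as in [19]. The inner loop adapts the anchored extragradient methods of [1, 20]. Its purpose is to make one evaluation at distance $t$, prepared by about $m$ evaluations on the range, as useful as an evaluation at distance $mt$. The projections need no further values of $A$, but they may be expensive, and we do not count their cost.

## 4. Convergence analysis

Assumption 3.1 is in force throughout this section.

**Lemma 4.1.** *Algorithm 3.2 is well defined and $h$-confined, and $\Omega_M\subset K_j$ for all $j$. If $t_j>0$, then*

$$\rho_j\le\frac{r_j}{32},\qquad \|ATz\|\ge\|\Gamma Tz\|\ge\frac{29}{32}r_j\ge8\rho_j\qquad(z\in D_j). \tag{4.1}$$

*Proof.* Suppose that $K_j$ is closed and convex and contains $\Omega_M$, as is true for $j=1$. Let $t_j>0$. The bound on $\rho_j$ follows from $m_jt_j\le r_j$. The rest of (4.1) follows from (2.3) and the Lipschitz bound on $\Gamma$.

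Since $t_j\le r_j/3<\|\Gamma u_j\|$, the point $y_j$ lies between $u_j\in Q$ and $P_Q(u_j-Au_j)$. Thus $y_j\in Q$, which is also true when $t_j=0$. By (2.2) and quasinonexpansiveness, every point of $\Omega_M$ satisfies (3.2). These constraints are closed and convex, so the induction continues.

Apart from $y_j$, stage $j$ evaluates $A$ at no more than $2\kappa+2\le m_j-1$ points, all in $\operatorname{ran}T$. By repeating evaluations if necessary, we make $y_j$ query number $n_j$. Its distance from $\operatorname{ran}T$ is at most $t_j\le h_{n_j}$. □

**Lemma 4.2.** *If $t_j>0$, then $\langle Au_j,u_j-T\xi\rangle\le r_jt_j/4$ for all $\xi\in D_j$.*

*Proof.* We drop the index $j$. By construction $\nu_k\in N_D(z_k)$. Put $g_k=F_kz_k+\nu_k$. We show by induction that

$$\|g_k\|\le\mu_k\rho,\qquad\text{and hence}\qquad\|Fz_k+\nu_k\|\le2\mu_k\rho. \tag{4.2}$$

For $k=0$ we have $\mu_0=1$ and $g_0=Fz_0-Fx$, so (4.2) holds.

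Assume (4.2) for $k$, and put

$$\Delta=z_{k+1}-z_k,\qquad \tilde g=-4\Delta,\qquad g'=F_kz_{k+1}+\nu_{k+1},\qquad \theta=-\langle\nu_k,\Delta\rangle\ge0.$$

Then $|\langle Fz_k,\Delta\rangle|\le2\mu_k\rho\|\Delta\|+\theta$ and $\|\Delta\|\le2\rho$. Lemma 2.3, applied to $Tz_k$ and $Tz_{k+1}$, and (4.1) give

$$\langle Fz_{k+1}-Fz_k,\Delta\rangle\ge-\frac{\|\Delta\|}{4\rho}\big(2\mu_k\rho\|\Delta\|+\theta\big)\ge-\frac{\mu_k}2\|\Delta\|^2-\theta.$$

Also $\langle\nu_{k+1}-\nu_k,\Delta\rangle\ge\theta$. Adding these inequalities and the regularizing term $\mu_k\|\Delta\|^2$, we obtain $\langle g'-g_k,\Delta\rangle\ge\frac{\mu_k}2\|\Delta\|^2$, that is,

$$\langle g_k-g',\tilde g\rangle\ge\frac{\mu_k}8\|\tilde g\|^2. \tag{4.3}$$

By (3.1), $g'-\tilde g=F_kz_{k+1}-F_kw_k$ and $z_{k+1}-w_k=\frac14(g_k-\tilde g)$. As $F_k$ is $2$-Lipschitz, $\|g'-\tilde g\|\le\frac12\|g_k-\tilde g\|$. With (4.3) this yields

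$$\begin{aligned}\|g_k\|^2-\|g'\|^2&=\|g_k-\tilde g\|^2-\|g'-\tilde g\|^2+2\langle g_k-g',\tilde g\rangle\\&\ge\frac34\|g_k-\tilde g\|^2+\frac{\mu_k}4\|\tilde g\|^2\ \ge\ \frac{\mu_k}8\|g_k\|^2.\end{aligned}$$

Therefore $\|g'\|\le(1-\mu_k/16)\|g_k\|$. Since $\mu_k-\mu_{k+1}\le\mu_k^2/32$,

$$\|g_{k+1}\|\le\Big(1-\frac{\mu_k}{16}\Big)\mu_k\rho+(\mu_k-\mu_{k+1})\rho\le\mu_{k+1}\rho.$$

This proves (4.2). Finally, $\mu_\kappa\le64/m$, so for $\xi\in D$,

$$\langle Au,u-T\xi\rangle\le\langle Fz_\kappa+\nu_\kappa,z_\kappa-\xi\rangle\le4\mu_\kappa\rho^2\le\frac{256\rho^2}m=\frac{rt}4.\qquad\square$$

**Lemma 4.3.** *For every $j$,*

$$\|x_{j+1}-x_j\|^2\ge\max\Big\{\frac{r_j\min\{r_j,m_jh_{n_j}\}}{1024},\ \frac34\|x_j-v_j\|^2,\ \frac14\|x_j-Sx_j\|^2\Big\}. \tag{4.4}$$

*Proof.* The first entry equals $\rho_j^2$, so for it we may assume $t_j>0$. Let $\xi\in D_j$. By Lemma 4.2, (2.3) and (4.1),

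$$\begin{aligned}\langle Ay_j,T\xi-y_j\rangle&\ge\langle Au_j,T\xi-u_j\rangle+\langle Au_j,u_j-y_j\rangle-t_j(2\rho_j+t_j)\\&\ge r_jt_j\Big(-\frac14+\frac{29}{32}-\frac1{16}-\frac13\Big)>0.\end{aligned}$$

Thus the first cut in (3.2) removes all of $D_j$, and $\|x_{j+1}-x_j\|>\rho_j$.

Now let $\xi=x_{j+1}\in C$. The definition of $v_j$ and the second cut give

$$\langle x_j-v_j,\xi-v_j\rangle\le\tfrac12\langle Bx_j-Bv_j,\xi-v_j\rangle\le\tfrac12\|x_j-v_j\|\,\|\xi-v_j\|.$$

Hence

$$\|\xi-x_j\|^2\ge\|x_j-v_j\|^2-\|x_j-v_j\|\,\|\xi-v_j\|+\|\xi-v_j\|^2\ge\tfrac34\|x_j-v_j\|^2.$$

The third cut gives $\|x_j-Sx_j\|\le2\|\xi-x_j\|$. □

**Theorem 4.4.** *Suppose that Assumption 3.1 and (1.4) hold, and choose $\{n_j\}$ by Lemma 2.4. Then $\{x_j\}$ converges strongly to a point $\bar x\in\Omega$. If $A$ and $B$ are pseudomonotone, then $\bar x$ is the minimum-norm solution.*

*Proof.* Let $p\in\Omega_M$. The sets $K_j$ decrease and contain $p$. So $\|x_j\|$ is nondecreasing and at most $\|p\|$. By (2.1), $\|x_l-x_j\|^2\le\|x_l\|^2-\|x_j\|^2$ for $l\ge j$. Consequently $x_j\to\bar x$ for some $\bar x$ with $\|\bar x\|\le\|p\|$, and

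$$\sum_{j=1}^\infty\|x_{j+1}-x_j\|^2\le\|p\|^2. \tag{4.5}$$

By (4.4), $x_j-v_j\to0$ and $x_j-Sx_j\to0$. Hence $\bar x\in VI(B,C)\cap\operatorname{Fix}(S)$.

Moreover, $r_j\to\|\Gamma T\bar x\|$. If this limit were positive, (4.4) and (4.5) would contradict (2.5). Thus $\bar x\in\Omega$.

In the pseudomonotone case $\Omega=\Omega_M$, which is closed and convex, and $\|\bar x\|\le\|p\|$ for every $p$ in it. □

**Theorem 4.5.** *Suppose that Assumption 3.1 holds, $\{h_n\}$ is nonincreasing, and $\Omega_M$ contains a point $p$ with $\|p\|\le R$. Take $n_j=3j$. Let $\hat x_N$ have the smallest residual among the $x_j$ with $j\le\max\{1,\lfloor N/3\rfloor\}$. Then $\hat x_N$ is available after $N$ evaluations, and*

$$\operatorname{res}(\hat x_N)\le3100\,\epsilon_N.$$

*Proof.* The first $\lfloor N/3\rfloor$ stages use at most $N$ evaluations, and $x_1$ needs none. Put $r=\operatorname{res}(\hat x_N)$. By (2.1), $\|x_j-p\|\le R$, so $r\le3R$. By (4.4) and (4.5),

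$$\sum_{j\le N/3}r\min\{r,h_{3j}\}\le1024R^2.$$

As $h$ is nonincreasing,

$$\sum_{n\le N}\min\{r,h_n\}\le2r+3\sum_{j\le N/3}\min\{r,h_{3j}\}.$$

Therefore $\Psi_N(r)\le27R^2+3072R^2$, and so $\Psi_N(r/3100)\le R^2$. □

## 5. Examples and lower bounds

In this section $C=H_1$, $Q=H_2$, $B=0$, $S=I$ and $Tx=(x,0)$. Problem (1.1) becomes $ATx=0$, and $\operatorname{res}(x)=\|ATx\|$.

We use a chain that reveals one hidden coordinate per query, as in [9, 11], with flat regions to handle randomization, as in [2, 17]. The new part is the coupling of the chain to the direction normal to the range. The $i$th link is responsible for one layer of distances from the range. By the time a method finds that link, its queries can no longer reach that layer.

**Example 5.1.** Fix $\varepsilon>0$ and put

$$b_i=\min\{2\varepsilon,\ \bar h_i+2^{2-i}\varepsilon\},\qquad \delta_i=2\sqrt{\varepsilon b_i}\qquad(i\ge1).$$

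Then $2\varepsilon=b_1\ge b_2\ge\cdots>0$. Define the chain by

$$\sigma_1(x)=4\delta_1,\qquad \sigma_{i+1}(x)=\delta_{i+1}\big(x_i/\delta_i-2^{-i}\big)_+.$$

Now fix $N\ge1$. Put $\tau=2^{-N-1}\varepsilon$, $\eta_i=b_i-b_{i+1}$ for $i<N$, and $\eta_N=b_N$. The intervals $[b_i-\eta_i,b_i]$, $i\le N$, tile $[0,2\varepsilon]$. Let

$$\phi_i(w)=\min\Big\{(w-b_i+\eta_i)_+,\ \eta_i,\ \eta_i\Big(2-\frac w{2\varepsilon}\Big)_+\Big\},\qquad \Phi_i(w)=\int_0^w\phi_i(t)\,dt.$$

These functions satisfy

$$0\le\phi_i\le\eta_i,\qquad 0\le\Phi_i\le4\varepsilon\eta_i,\qquad \sum_i|\phi_i'|\le1\ \text{a.e.},\qquad \sum_i\phi_i(w)=w\ \text{ on }[0,2\varepsilon]. \tag{5.1}$$

Let $\gamma(t)=\int_{-\infty}^t(1-|a-2|)_+\,da$. Then $\gamma=0$ on $(-\infty,1]$, $\gamma=1$ on $[3,\infty)$, and both $\gamma$ and $\gamma'$ are $1$-Lipschitz.

For $(x,s,y)\in\mathbb R^N\times\mathbb R\times\mathbb R$, put

$$w=s-y+\tau,\qquad E=\sum_{i=1}^N\gamma(x_i/\delta_i)\phi_i(w),\qquad U_i=\frac{\gamma'(x_i/\delta_i)\Phi_i(w)}{\delta_i}.$$

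Define $G=(G_1,\dots,G_N,G_s,G_y)$ by

$$\begin{cases}G_i=2x_i-2\sigma_i(x)+U_i,\\ G_s=2s-(s-\tau)_+-E,\\ G_y=\varepsilon+2y-2(s-\tau)_++E.\end{cases} \tag{5.2}$$

The variable $y$ will be the one normal to the range.

**Lemma 5.2.** *The operator $G$ has the following properties.*

(a) *It is monotone and $8$-Lipschitz.*

(b) *It has a zero with $y=0$ and squared norm at most $260\Psi_N(\varepsilon)$.*

(c) *If $y=0$ and $s\le\tau$, then $G_y\ge\varepsilon$.*

(d) *Let $n\le N$. If $|y|\le\bar h_n$, $s\le\tau$, and $x_i\le2^{-i}\delta_i$ for $n\le i\le N$, then $E=0$, $U=0$, and $\sigma_i(x)=0$ for $n<i\le N$.*

*Proof.* (a) Let $\Delta$ denote the difference of values at two points, and let $\sigma=(\sigma_1,\dots,\sigma_N)$. Since $|\Delta\sigma_{i+1}|^2\le(b_{i+1}/b_i)|\Delta x_i|^2$,

$$2\langle\Delta x-\Delta\sigma,\Delta x\rangle\ge\|\Delta x\|^2-\|\Delta\sigma\|^2\ge\sum_{i=1}^N\frac{\eta_i}{b_i}|\Delta x_i|^2. \tag{5.3}$$

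Put $m=w-E$ and $c=\min\{s,\tau\}$. Then

$$G_s=m+y+c-\tau,\qquad G_y=-m-s+y+2c+\varepsilon+\tau.$$

As $\Delta c\,\Delta s\ge(\Delta c)^2$, it follows that

$$\Delta G_s\,\Delta s+\Delta G_y\,\Delta y\ge\Delta m\,\Delta w+(\Delta c+\Delta y)^2. \tag{5.4}$$

Consider

$$\Theta(x,w)=\sum_{i=1}^N\Big(\gamma(x_i/\delta_i)\Phi_i(w)+\frac{\eta_i}{2b_i}x_i^2\Big)-\frac{w^2}2.$$

By (5.1), $\Phi_i/\delta_i^2\le\eta_i/b_i$, so $\Theta$ is convex in $x$. It is concave in $w$ because $\sum_i|\phi_i'|\le1$. Its derivatives are $\partial_{x_i}\Theta=U_i+\eta_ix_i/b_i$ and $-\partial_w\Theta=m$. Lemma 2.5 gives

$$\langle\Delta U,\Delta x\rangle+\sum_{i=1}^N\frac{\eta_i}{b_i}|\Delta x_i|^2+\Delta m\,\Delta w\ge0.$$

Together with (5.3) and (5.4), this proves that $G$ is monotone.

Next, $\sum_i\eta_i^2/\delta_i^2\le\sum_i\eta_i/(4\varepsilon)=\frac12$. With (5.1), this bounds both $\|\Delta U\|$ and $|\Delta E|$ by $\|\Delta x\|+|\Delta w|$. So $(x,w)\mapsto(U,E)$ is $2$-Lipschitz, and $(x,s,y)\mapsto(U,-E,E)$ is $4$-Lipschitz. The rest of (5.2) is the direct sum of a $4$-Lipschitz map of $x$ and a $3$-Lipschitz map of $(s,y)$. Hence $G$ is $8$-Lipschitz.

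(b) Take $x_i=(3+2^{1-i})\delta_i$, $s=\varepsilon+3\tau$ and $y=0$. Then $\sigma(x)=x$, $U=0$, and $E=w=\varepsilon+4\tau\le2\varepsilon$. Substitution gives $G=0$. The squared norm of this point is at most $64\varepsilon\sum_{i\le N}b_i+4\varepsilon^2$. The claim follows from $b_i\le2\min\{\varepsilon,\bar h_i\}+2^{2-i}\varepsilon$.

(c) This holds because $E\ge0$.

(d) For $i\ge n$, the numbers $\gamma(x_i/\delta_i)$, $\gamma'(x_i/\delta_i)$ and $\sigma_{i+1}(x)$ vanish. Let $i<n$. If $b_n=2\varepsilon$, then $\eta_i=0$. Otherwise $w\le\bar h_n+2\tau\le b_n\le b_{i+1}$. In both cases $\phi_i(w)=\Phi_i(w)=0$. □

**Example 5.3.** We now hide the coordinates of $G$ in $\ell_2$, with standard basis $\{e_k\}$. Given $k_1<\dots<k_{N+1}$, define $G^N$ on $\ell_2\times\mathbb R$ as follows. At $(u,y)$, it acts as $G$ on

$$x_i=u_{k_i}\ \ (i\le N),\qquad s=u_{k_{N+1}},\qquad y,$$

and it multiplies all other coordinates by $2$. It is monotone and $8$-Lipschitz, and it has a zero as in Lemma 5.2(b).

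We also need the simpler maps

$$J^n(u,y)=\Big(2u-2\sum_{i\le n}\sigma_i(x)e_{k_i},\ \varepsilon+2y\Big).$$

The map $J^n$ depends on $k_1,\dots,k_n$, but not on $N$ or on later indices. It is monotone and $4$-Lipschitz, because the sum is a nonexpansive function of $u$. By Lemma 5.2(d), for $n\le N$ we have $G^N(u,y)=J^n(u,y)$ whenever

$$|y|\le\bar h_n,\qquad u_{k_i}\le2^{-i}\delta_i\ \ (n\le i\le N),\qquad u_{k_{N+1}}\le\tau. \tag{5.5}$$

If $\sum_n\bar h_n<\infty$ and an infinite sequence $k_1<k_2<\cdots$ is given, define $G^\infty$ by the formula for $J^n$ with the full sum. It is again monotone and $4$-Lipschitz. It equals $J^n$ under (5.5) with the last condition omitted. Its first component vanishes at $u=\sum_i(3+2^{1-i})\delta_ie_{k_i}$, which lies in $\ell_2$ since $\sum_ib_i<\infty$.

**Theorem 5.4.** *Let $H_1=\ell_2$ and $H_2=\ell_2\times\mathbb R$. Let $h$ be arbitrary, $N\ge1$, $R>0$ and $0<\beta<1$. For every randomized $h$-confined method there is a monotone, $1$-Lipschitz, sequentially weakly continuous $A$ such that $AT$ has a zero of norm at most $R$ and*

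$$\mathbb P\Big(\operatorname{res}(\hat x_N)\ge\frac{\epsilon_N}{2080}\Big)\ge1-\beta.$$

*Proof.* Take $\varepsilon=\epsilon_N/260$, so that $260\Psi_N(\varepsilon)\le R^2$. We simulate the method, answering $q_n$ by $J^nq_n/8$, and choose the indices along the way.

The simulated random queries $q_1,\dots,q_n$ depend only on $k_1,\dots,k_{n-1}$. For each seed, their $k$th coordinates tend to zero as $k\to\infty$. So there is a nonrandom $k_n>k_{n-1}$, where $k_0=0$, with

$$\mathbb P\Big(\max_{l\le n}|(q_l)_{k_n}|>2^{-n}\delta_n\Big)\le\beta2^{-n}. \tag{5.6}$$

After $N$ steps choose $k_{N+1}>k_N$ in the same way, so that the $k_{N+1}$th coordinates of $q_1,\dots,q_N$ and $\hat x_N$ are at most $\tau$, except with probability $\beta2^{-N-1}$.

Let $A=G^N/8$. With probability at least $1-\beta$, none of the exceptional events occurs. Each simulated $q_n$ then satisfies (5.5), so by induction the simulated run is the true run on $A$. Lemma 5.2(c) gives $\operatorname{res}(\hat x_N)\ge\varepsilon/8$.

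Finally, $A$ is bounded on bounded sets, and each of its coordinates is a continuous function of finitely many coordinates. It is therefore sequentially weakly continuous. □

The operator in Theorem 5.4 depends on $N$, so that theorem does not yet exclude convergence on each fixed problem. For this we use infinitely many copies of Example 5.3.

**Theorem 5.5.** *Suppose that $\sum_n\bar h_n<\infty$, and let $H_1=\ell_2$ and $H_2=\ell_2\times\ell_2$. For every randomized $h$-confined method there is a monotone, $1$-Lipschitz, sequentially weakly continuous $A$ with $\Omega\ne\emptyset$ such that*

$$\mathbb P\big(\hat x_n\text{ converges weakly to a point of }\Omega\big)\le\frac23.$$

*In particular, every deterministic $h$-confined method fails on some such problem.*

*Proof.* **The operators.** Write $H_2$ as the Hilbert sum of blocks with variables $(u^j,v_j,y_j)\in\ell_2\times\mathbb R\times\mathbb R$, $j\ge1$. Here $H_1$ carries the variables $(u^j,v_j)$, and $\operatorname{ran}T$ is given by $y_j=0$ for all $j$.

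A *schedule* is a sequence $\mathbf N=(N_j)$ in $\{1,2,\dots,\infty\}$ with at most one infinite entry. In block $j$, use Example 5.3 with $\varepsilon_j=2^{-j}$, and put $a_j=\varepsilon_j/j$. The block operator is

$$(u,v,y)\mapsto\big(G^{N_j}_u(u,y),\ a_jy,\ G^{N_j}_y(u,y)-a_jv\big). \tag{5.7}$$

The added terms are skew, so (5.7) is monotone and $9$-Lipschitz. Its value at the origin has norm at most $23\varepsilon_j$. The same holds with any $J^n$ in place of $G^{N_j}$. Thus all direct sums of such maps act on $H_2$.

Let $A_{\mathbf N}$ be one ninth of the direct sum of the maps (5.7), with the hidden indices chosen below. It is monotone and $1$-Lipschitz. It is sequentially weakly continuous for the same reason as before.

If $N_j<\infty$, block $j$ has a zero with $v_j=y_j=0$ and squared norm at most $260\varepsilon_j(\varepsilon_j+\sum_n\bar h_n)$. These bounds are summable in $j$. If $N_j=\infty$, block $j$ also has a zero with $y_j=0$, and every such zero satisfies $\varepsilon_j-a_jv_j=0$. Hence $\Omega\ne\emptyset$ for every schedule, and

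$$N_j=\infty\quad\Longrightarrow\quad v_j=j\ \text{ at every point of }\Omega. \tag{5.8}$$

**The simulated runs.** For each schedule, define a simulated run recursively. The $n$th query is answered by the formula for $A_{\mathbf N}$, with $G^{N_j}$ replaced by $J^n$ in every block with $n\le N_j$.

In such a block, take as the $n$th hidden index the least one satisfying (5.6) with $\beta=\beta_j:=2^{-j}/12$. If $n=N_j$, also choose the last index: the least later one at which $q_1,\dots,q_n$ have coordinates at most $2^{-n-1}\varepsilon_j$, except with probability $\beta_j2^{-n-1}$. Thus $G^{N_j}$ is completely specified before it is first used.

The exceptional probabilities sum to at most $1/12$, and $|y_j|\le\bar h_n$ at the $n$th query. By (5.5), the entire simulated run coincides with the true run on $A_{\mathbf N}$ with probability at least $11/12$.

The recursion also has the following property.

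(P) If two schedules satisfy $\min\{N_j,n\}=\min\{N_j',n\}$ for all $j$, their simulated runs agree, for every seed, up to and including $\hat x_n$.

**The contradiction.** Suppose that the theorem fails for some method. Then, for every schedule, the simulated outputs converge weakly to a solution with probability greater than $\frac23-\frac1{12}=\frac7{12}$.

We define $1=j_1\le t_1<j_2\le t_2<\cdots$ inductively. Given $j_l$, let $\mathbf N^{(l)}$ be the schedule with

$$N_{j_i}=t_i\ \ (i<l),\qquad N_{j_l}=\infty,\qquad N_j=j\ \text{ otherwise}.$$

By (5.8) and Fatou's lemma, there is $t_l\ge j_l$ such that its simulated run satisfies

$$\mathbb P\big(\text{the }v_{j_l}\text{-coordinate of }\hat x_{t_l}\text{ is at least }j_l/2\big)\ge\tfrac12. \tag{5.9}$$

Put $j_{l+1}=t_l+1$.

Let $\mathbf N$ have $N_{j_l}=t_l$ for every $l$, and $N_j=j$ otherwise. The schedules $\mathbf N$ and $\mathbf N^{(l)}$ differ only in entries where both are at least $t_l$. By (P), inequality (5.9) holds for every $l$ in the simulated run of $\mathbf N$.

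So, with probability at least $1/2$, infinitely many of the events in (5.9) occur, and then $\{\hat x_n\}$ is unbounded. This is incompatible with weak convergence with probability greater than $7/12$. □

**Remark 5.6.** A known bound on the norm of a solution does not restore strong convergence. Take $a_j=\varepsilon_j$ in the proof. All the problems then have a solution in one ball, whose radius depends only on $h$, and (5.8) becomes $v_j=1$. The events in (5.9), with $1/2$ in place of $j_l/2$, cannot occur infinitely often along a norm-convergent sequence.

**Example 5.7.** Let $h_n=Rn^{-a}$ with $a\ge0$, and let $N\ge2$. Solving (2.4) and applying Theorems 4.4, 4.5, 5.4 and 5.5 gives Table 1. The constants depend only on $a$.

| Exponent | Order of the optimal residual | Convergent method exists |
|---|---|---|
| $0\le a\le1/2$ | $RN^{-1/2}$ | yes |
| $1/2<a<1$ | $RN^{a-1}$ | yes |
| $a=1$ | $R/\log N$ | yes |
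| $a>1$ | $R$ | no |

Table 1. The cost of approaching the range, under Assumption 3.1 with a Minty solution of norm at most $R$ in the middle column.

For a constant radius $h>0$ and small $\epsilon/R$, the number of evaluations needed for residual $\epsilon$ has the exact order

$$\frac{R^2}{\epsilon^2}+\frac{R^2}{h\epsilon}.$$

**Example 5.8.** For pseudomonotone operators, staying on the range is exponentially costly even in finite dimensions. Let $H_1=\mathbb R^d$, $H_2=\mathbb R^{d+1}$, $e=(0,1)$ and $\epsilon>0$. For $z\ne0$, put

$$\mathbf n(z)=\frac{2\langle z,e\rangle_+}{\|z\|^2}\,z-e,\qquad A_0z=\min\{\|z\|/5,\epsilon\}\,\mathbf n(z),$$

and let $A_00=0$. Note that $\|\mathbf n(z)\|=1$. The map $z\mapsto\|z\|\mathbf n(z)$ extends continuously to $0$, and its derivative has norm at most $5$ off the hyperplane $e^\perp$. Its composition with the projection onto the ball of radius $5\epsilon$ is $5A_0$. So $A_0$ is $1$-Lipschitz.

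To check pseudomonotonicity, put $t=\langle z,e\rangle$ and, for $z\neq0$,

$$K(z)=\begin{cases}\{\zeta:\ t\|\zeta\|^2\le\|z\|^2\langle\zeta,e\rangle\},&t>0,\\ \{\zeta:\ \langle\zeta,e\rangle\ge t\},&t\le0.\end{cases}$$

These balls and half-spaces contain $0$ and are totally ordered by inclusion. The vector $\mathbf n(z)$ is the outer normal of $K(z)$ at its boundary point $z$.

Suppose that $\langle A_0z,z'-z\rangle\ge0$ and $z'\notin\{0,z\}$. If $z=0$, then $z\in K(z')$. If $t>0$, then $z'\notin K(z)$, so $K(z)\subset K(z')$. If $z\ne0$ and $t\le0$, then $\langle z',e\rangle\le t$. In every case $z\in K(z')$, and hence $\langle A_0z',z'-z\rangle\ge0$.

Now let $p$ run through a maximal $10\epsilon$-separated subset of the ball of radius $R$ in $\mathbb R^d$. It has at least $(R/(10\epsilon))^d$ points. The operator $A_p=A_0(\cdot-Tp)$ has the solution $p$, and $A_pTx=-\epsilon e$ whenever $\|x-p\|\ge5\epsilon$.

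Run a method with $h\equiv0$, answering every query by $-\epsilon e$. For each seed, its $N$ queries and its output meet at most $N+1$ of the disjoint open balls of radius $5\epsilon$ about the points $p$. For every other $p$, this is the true run and its residual is $\epsilon$. Averaging over $p$, we find one for which

$$\mathbb P\big(\operatorname{res}(\hat x_N)<\epsilon\big)\le(N+1)\Big(\frac{10\epsilon}R\Big)^d.$$

By contrast, with $h_n\equiv\epsilon\le R$, Theorem 4.5 needs only $O(R^2/\epsilon^2)$ evaluations in any dimension.

## 6. Conclusion

The evaluation outside the range in (1.3) can be made rare and close to the range, and condition (1.4) says exactly how far this can be taken with prescribed radii. When it holds, strong convergence is possible for the quasimonotone problems of Assumption 3.1. When it fails, no step size rule, inertial term, reflection or randomization guarantees even weak convergence for monotone problems in $\ell_2$.

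The convergence criterion covers arbitrary prescribed radii, while the rates are matched only for nonincreasing ones. We have not determined the optimal rate for irregular radii.
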